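# The Price of a Steady State in Mean Field Bandit Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed multi-armed bandit, good policies have logarithmic regret. We show that this fails in the steady states of a fixed bandit *game*. We study the mean field model of Gummadi, Johari, Schmit and Yu with identical agents of expected lifetime $T$, rewards that strictly decrease with congestion, and a Wardrop equilibrium that is interior and not uniform.

For every policy, and for one of two labelings of the arms, every steady state has lifetime regret $\Omega(\sqrt T)$. With two arms we find the exact constant. If the equilibrium reward is $\lambda$ and the larger load is $p$, the least possible regret under the worse labeling is asymptotic to $(2p-1)\sqrt{2\lambda(1-\lambda)(1-p)T/p}$.

We then show that the loss is caused by stationarity. Given bounds on the slopes of the rewards and on the equilibrium loads, one policy has lifetime regret $O(\log^2T)$ in all such games, after a transient. It uses $T$, common arm labels, and more memory than win and loss counts. Its population profile never converges, and convergence in all these games would be incompatible with such a guarantee.

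*Key words:* multi-armed bandits; mean field steady state; congestion; regret lower bounds

---

## 1. Introduction

In a multi-armed bandit (MAB) game, many agents face the same arms, and the reward of an arm depends on the fraction of agents who pull it. Gummadi, Johari, Schmit and Yu [11] introduced a mean field model of such games, in which each agent is replaced by a newcomer with probability $1/T$ per step. A *mean field steady state* (MFSS) is a constant population profile that reproduces itself.

An agent in an MFSS faces an ordinary stationary bandit. Section 5 of [11] uses this to argue that logarithmic-regret policies make every MFSS $\epsilon$-optimal, with $\epsilon$ of order $(\log T)/T$. However, the constant in a logarithmic regret bound depends on the gaps between the arms. In a game those gaps are determined by the population, and so they vary with $T$.

Suppose that two arms pay equally when three quarters of the agents use the first. A steady state with small regret must have nearly this split. Newcomers who do not know which arm is which can reproduce the split only if they can tell the arms apart within a lifetime. This requires a gap of order $T^{-1/2}$, and a quarter of all pulls then pay that gap.

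We make this argument sharp, and show that a population can escape it by never settling down. Our results concern identical agents, strictly decreasing rewards and an interior equilibrium.

1. *Lower bounds.* If the equilibrium is not uniform, every policy has steady state regret $\Omega(T^{-1/2})$ per step under one of two labelings of the arms (Theorem 1). For policies that treat the arms symmetrically we obtain a finer bound, which is of order $\sqrt{n/T}$ on a suitable fixed game with $n$ arms (Theorem 2). The policy may depend on $T$ and on the unlabeled game.

2. *Tightness.* With two arms the bound is attained, including its constant, by an index policy tuned to the game. The same holds among symmetric policies when the loads take two values and the heavier arms carry at least half the population. For general loads, our bound for symmetric policies that favor better arms is tight within a factor $O(\sqrt{\log(4\kappa)})$, where $\kappa$ is the number of dyadic scales among the loads (Theorem 3).

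3. *Stationarity is the obstacle.* Given bounds on slopes and loads, one history-dependent policy has long-run regret $O(\log^2T/T)$ per step in every such game, under every labeling (Theorem 4). The agents use short bursts of congestion to amplify gaps that none of them could detect alone, and to pass a clock to newcomers.

Section 2 discusses related work. Sections 3 and 4 give the model and examples. Sections 5, 6 and 7 prove the three groups of results, with two lemmas deferred to the appendix.

## 2. Related work

*Steady states of learning populations.* The model is that of [11]. Wang and Jia [15] study a variant with continuous rewards and no regeneration. Closest to our question, Fudenberg and He [9] stress that an endogenous environment requires regret bounds that are uniform over instances. They prove that stationary flows of patient, long-lived Bayesian learners approach Wardrop equilibrium. We bound the speed of such convergence, for all policies, in the case of parallel arms. The mechanism is analogous to the observation of Grossman and Stiglitz [10] that a market must stay somewhat inefficient for information to enter it.

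*Small gaps.* Minimax lower bounds of order $\sqrt T$ choose a different instance for each horizon [1, 14]. Here the game is fixed and the population produces the hard gap. Kalvit and Zeevi [13] and Chen and Lu [3] study how allocations respond to gaps of this order. We need a sharp form of the underlying change of measure. Its potential function is modeled on the value function of the symmetric two-point bandit of Feldman [7].

*Communication through play.* Boursier and Perchet [2] showed that deliberate collisions let synchronized players in a multiplayer bandit circumvent earlier lower bounds. Theorem 4 is in that spirit, but our agents are infinitesimal, are continually replaced, and have no common clock. We also borrow three tools: amplification of a weak bias by repeated majorities, as in Feinerman, Haeupler and Korman [6]; the Frank–Wolfe method [8], whose linear convergence to an interior optimum is due to Guélat and Marcotte [12]; and Sidon sets [5].

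## 3. Model

**Agents.** There is a unit mass of agents and there are $n\ge2$ arms. After each step an agent survives with probability $\beta=1-1/T$, and is otherwise replaced by a newcomer. As in [11], all agents are newcomers at time $0$.

**Policies.** A history $h$ lists the arms an agent has pulled and the binary rewards she has received. A policy pulls arm $i$ after $h$ with probability $\sigma(h,i)$. Private coins and memory are covered by conditioning on $h$. A *count policy* depends only on the numbers of wins and losses on each arm; these are the policies of [11]. A policy is *symmetric* if it commutes with permutations of the arms, as UCB with uniform tie-breaking does.

**Rewards.** The population profile $f_t$ is the distribution of the arms pulled at time $t$. A pull of arm $i$ then wins with probability $q_i(f_t(i))$. A *congestion game* is a tuple $q$ of continuous, strictly decreasing functions $q_i:[0,1]\to[0,1]$ with an interior Wardrop equilibrium. That is, some profile $f^*$ and number $\lambda$ satisfy
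$$f_i^*>0,\qquad q_i(f_i^*)=\lambda\qquad\text{for all } i.$$
This is the model of [11] with a single type $\theta$ and $q_i=Q(\theta(i),\cdot)$. Necessarily $0<\lambda<1$. We put $s=\sqrt{\lambda(1-\lambda)}$ and $q(f)=(q_i(f_i))_i$.

**Steady states.** Let $P_r(h)$ be the probability of $h$ when the mean rewards are fixed at $r$. The stationary profile at these rewards is
$$D_i(r)=(1-\beta)\sum_h\beta^{|h|}P_r(h)\,\sigma(h,i).$$
An MFSS is a profile with $f=D(q(f))$. One exists by Brouwer's theorem. If $f_t$ converges, its limit is an MFSS, by dominated convergence over ages.

A policy is *order preserving* if $r_i>r_j$ implies $D_i(r)\ge D_j(r)$.

**Regret.** The regret of a profile is
$$\epsilon(f)=\max_i q_i(f_i)-\sum_i f_i\,q_i(f_i).$$
In an MFSS, $T\epsilon(f)$ is an agent's expected lifetime regret. Write $\Gamma(r)=\max_i r_i-\min_i r_i$.

**LEMMA 1.** *For any profile $f$ of a congestion game, $r=q(f)$ satisfies*
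$$\min_i r_i\le\lambda\le\max_i r_i,\qquad \epsilon(f)\ge f^*_{\min}\Gamma(r).$$
*In particular, $\epsilon(f)\to0$ implies $r_i\to\lambda$ for all $i$, and $f\to f^*$.*

*Proof.* Some coordinate of $f-f^*$ is nonnegative and some is nonpositive, which gives the first claim. For the second, every term is nonnegative in
$$\epsilon(f)=\sum_i f_i^*(\max_j r_j-r_i)+\sum_i(f_i^*-f_i)(r_i-\lambda).\qquad\square$$

**REMARK.** In [11], an agent's regret is divided by her realized lifetime $\tau$. Our lower bounds carry over to that measure up to a constant. Let $\rho_t$ be the expected regret at age $t$ in an MFSS, so that $\epsilon=T^{-1}\sum_t\beta^t\rho_t$. Their measure gives $\rho_t$ the weight $\beta^t\,\mathbb E[1/(t+\tau)]\ge\beta^t/(t+T)$. By Lemma 1, $\rho_t\le\epsilon/f^*_{\min}$. Hence, with $A=\log(2/f^*_{\min})$, ages $t\ge AT$ contribute at most $\epsilon/2$ to $\epsilon$. Their measure is therefore at least $\epsilon/(2+2A)$.

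## 4. Examples

Our bounds involve the quantities
$$\Psi_k=\sum_j|f_k^*-f_j^*|\sqrt{f_j^*/f_k^*}.$$
Let $\Psi$ denote $\Psi_k$ for an arm $k$ of largest equilibrium load. These quantities vanish only when $f^*$ is uniform.

**4.1. Two arms.** Take $Q(\theta,f)=\theta/(1+f)$, from the family simulated in [11], and $\theta=(7/8,5/8)$. Then $f^*=(3/4,1/4)$ and $\lambda=1/2$, so $\sqrt2\,s\Psi=1/\sqrt{24}$. By Theorems 2 and 3, the least steady state regret of a symmetric policy is $(1+o(1))/\sqrt{24T}$. In particular, UCB does not achieve order $(\log T)/T$ in this game.

**4.2. One large arm.** Let $n\ge3$ and $\lambda=1/2$. Suppose one arm has load $1/2$ and the others share the rest equally. Then $\Psi_k=(n-2)/(2\sqrt{n-1})$ for every $k$. Theorem 2 gives regret $\Omega(\sqrt{n/T})$ as $T\to\infty$ for every symmetric policy.

No game is harder in order of magnitude. The anytime MOSS policy has regret $O(\sqrt{nt})$ after $t$ pulls, uniformly over $t$ and Bernoulli instances [4]. By Jensen's inequality, all its steady states have $\epsilon=O(\sqrt{n/T})$.

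## 5. Mean field steady state: Lower bounds

We first bound how far a change in rewards can move the stationary profile. For $\alpha>0$ and $x,y\in(0,1)$, let
$$R_\alpha(x,y)=x^{1+\alpha}y^{-\alpha}+(1-x)^{1+\alpha}(1-y)^{-\alpha}.$$

**LEMMA 2.** *Let $r,r'\in(0,1)^n$ agree outside a set $S$ of arms. Suppose that $R_\alpha(r_i,r_i')$ and $R_\alpha(r_i',r_i)$ are at most $1/\beta$ for all $i\in S$. Then every policy satisfies*
$$(1+2\alpha)\sum_{i\in S}|D_i(r)-D_i(r')|\le\sum_{i\in S}\big(D_i(r)+D_i(r')\big).$$

*Proof.* For $p,p'>0$ define
$$\psi(p,p')=p^{1+\alpha}p'^{-\alpha}-(1+\alpha)p+\alpha p',\qquad G(p,p')=\min\{\psi(p,p'),\psi(p',p)\}.$$
Both functions are homogeneous of degree one, and nonnegative by convexity of $x^{1+\alpha}$. Let $p_-\le p_+$ be the two arguments in increasing order, and write $p_+/p_-=e^{2u}$. Then
$$\psi(p_+,p_-)-\psi(p_-,p_+)=2\sqrt{pp'}\,\big[\sinh((1+2\alpha)u)-(1+2\alpha)\sinh u\big]\ge0.$$
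Thus $G=\psi(p_-,p_+)$.

For a history $h$ of positive probability, take $p=P_r(h)$ and $p'=P_{r'}(h)$. Put $G(h)=G(p,p')$ and
$$e(h)=\alpha p_+-(1+\alpha)p_-=\tfrac12\big[(1+2\alpha)|p-p'|-(p+p')\big].$$
By homogeneity, the sum of $G$ over the one-step extensions of $h$ is $\sum_i\sigma(h,i)G_i$, where
$$G_i=G(pr_i,p'r_i')+G\big(p(1-r_i),p'(1-r_i')\big).$$

If $i\notin S$, then $\beta G_i=\beta G(h)\le G(h)$. If $i\in S$, bound both terms of $G_i$ by the branch of the minimum that is active at $h$. The hypothesis gives
$$\beta G_i\le p_-^{1+\alpha}p_+^{-\alpha}+\beta e(h)=G(h)-(1-\beta)e(h).$$

Multiply by $\beta^{|h|}\sigma(h,i)$ and sum over arms and histories. The sum telescopes. Since $G\ge0$ and $G$ vanishes at the empty history,
$$(1-\beta)\sum_h\beta^{|h|}e(h)\sum_{i\in S}\sigma(h,i)\le0.$$
The second expression for $e(h)$ and the triangle inequality finish the proof. □

**LEMMA 3.** *Let $T\to\infty$, with the policy and $r,r'\in(0,1)^n$ depending on $T$. Suppose that $r$ and $r'$ agree outside $S$, that their coordinates in $S$ tend to $\lambda\in(0,1)$, and that*
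$$\frac{\sum_{i\in S}|D_i(r)-D_i(r')|}{\sum_{i\in S}(D_i(r)+D_i(r'))}\to v\in(0,1).$$
*Then $\liminf\sqrt T\,\|r-r'\|_\infty\ge\sqrt8\,s\,v/\sqrt{1-v^2}$.*

*Proof.* Fix $\alpha$ with $1+2\alpha>1/v$. For large $T$ the conclusion of Lemma 2 fails, so one of the numbers $R_\alpha$ exceeds $1/\beta>1+1/T$. As $x,y\to\lambda$,
$$R_\alpha(x,y)=1+(1+o(1))\frac{\alpha(1+\alpha)(x-y)^2}{2s^2}.$$
Hence $\liminf T\|r-r'\|_\infty^2\ge 8s^2/((1+2\alpha)^2-1)$. Let $1+2\alpha$ decrease to $1/v$. □

A policy that is told $f^*$, with its labels, can sample from it and have no regret. The first theorem shows that withholding one bit of this information forces regret of order $T^{-1/2}$.

**THEOREM 1.** *Let $q$ be a congestion game with $v=f^*_{\max}-f^*_{\min}>0$. Obtain $q'$ by exchanging an arm of largest load with one of smallest load. For each $T$, take any policy, and let $\epsilon_T$ and $\epsilon_T'$ be the regrets of any of its steady states in $q$ and in $q'$. Then*
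$$\liminf_{T\to\infty}\sqrt T\max\{\epsilon_T,\epsilon_T'\}\ge\frac{\sqrt2\,s\,f^*_{\min}\,v}{\sqrt{1-v^2}}.$$
*If $n=2$, the right side can be doubled, and it then equals $\sqrt2\,s\Psi$.*

*Proof.* We may pass to a subsequence attaining the lower limit, and assume that limit is finite. Let $r,r'$ be the two steady state reward vectors. By Lemma 1 the profiles tend to the respective equilibria. So Lemma 3 applies with $S$ the set of all arms and the given $v$. Lemma 1 also gives
$$\|r-r'\|_\infty\le\Gamma(r)+\Gamma(r')\le2\max\{\epsilon_T,\epsilon_T'\}/f^*_{\min}.$$
This proves the first bound.

For $n=2$, let $A(u)=q_1(u)-\lambda$ and $B(u)=\lambda-q_2(1-u)$. Both are decreasing. For suitable loads $u,u'$,
$$r=(\lambda+A(u),\,\lambda-B(u)),\qquad r'=(\lambda-B(u'),\,\lambda+A(u')).$$
The numbers $A(u)+B(u')$ and $A(u')+B(u)$ lie between $(A+B)(u)$ and $(A+B)(u')$. Thus $\|r-r'\|_\infty\le\max\{\Gamma(r),\Gamma(r')\}$, which saves the factor two. Finally, $1-v^2=4f_1^*f_2^*$. □

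**THEOREM 2.** *Fix a congestion game. For each $T$, let $\epsilon_T$ be the regret of any MFSS of any symmetric policy. Then*
$$\liminf_{T\to\infty}\sqrt T\,\epsilon_T\ge\sqrt2\,s\min_k\Psi_k.$$
*If the policies are also order preserving, the lower limit is at least $\sqrt2\,s\Psi$.*

*Proof.* Again pass to a subsequence attaining a finite lower limit. We may assume that one arm $k$ has the highest reward throughout. By Lemma 1, the steady states $f$ tend to $f^*$.

Let $f_j^*\ne f_k^*$, and obtain $r'$ from $r=q(f)$ by exchanging coordinates $j$ and $k$. By symmetry, $D(r')$ is $f$ with these coordinates exchanged. Lemma 3, with $S=\{j,k\}$ and $v=|f_k^*-f_j^*|/(f_k^*+f_j^*)$, gives
$$\liminf\sqrt T\,(r_k-r_j)\ge\sqrt2\,s\,\frac{|f_k^*-f_j^*|}{\sqrt{f_k^*f_j^*}}.\tag{1}$$
Multiplying by $f_j$ and summing yields the bound $\sqrt2\,s\Psi_k$.

By (1), $r_k>r_j$ eventually. For order preserving policies this gives $f_k^*\ge f_j^*$, so $\Psi_k=\Psi$. □

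The obstruction persists with finitely many types, and it does not need monotone rewards. In the next statement, the profile and the regret are averages over types.

**PROPOSITION 1.** *In the model of [11], let the type distribution $W$ have finite support and let $Q$ take values in $(0,1)$. Suppose a sequence of steady states of symmetric policies has regret $o(T^{-1/2})$. Then every limit of their profiles belongs to the finite set of vectors $\sum_\theta W(\theta)\,\mathrm{Unif}(B_\theta)$, where the $B_\theta$ are nonempty sets of arms.*

*Proof.* Pass to a subsequence on which each type's rewards and profile converge. If a type gives positive limiting shares to arms $j$ and $k$, its rewards on them differ by $o(T^{-1/2})$. Lemma 3, applied to the exchange of $j$ and $k$, shows that the two limiting shares are equal. □

## 6. Mean field steady state: Tightness

**THEOREM 3.** *Fix a congestion game.*

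*(a) If $f^*$ takes at most two values, there are symmetric count policies, depending on the game and on $T$, all of whose steady states satisfy $\sqrt T\,\epsilon_T\to\sqrt2\,s\Psi$.*

*(b) In general, let $\kappa$ be the number of intervals $[2^{l-1},2^l)$ that contain a ratio $f^*_{\max}/f_i^*$. There are symmetric, order preserving, history-dependent policies, depending on the game and on $T$, all of whose steady states satisfy*
$$\limsup\sqrt T\,\epsilon_T\le C\,s\Psi\sqrt{\log(4\kappa)},$$
*where $C$ is an absolute constant.*

In case (a), $\Psi=\min_k\Psi_k$ whenever the arms of larger load carry at least half the population. Theorem 2 is then exact. So is Theorem 1 when $n=2$.

Both constructions compare rewards with an aspiration level $c$, and allocate pulls asymptotically in proportion to a function of the difference.

**DEFINITION 1.** Let $g:\mathbb R\to(0,\infty)$ be continuous and strictly increasing, and extend it to $\pm\infty$ by limits. A family of policies $\sigma_{T,c}$ has *response* $g$ if the following holds. Suppose that along a sequence $T\to\infty$,
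$$c_T\to\lambda,\qquad \sqrt T\,(r_i^T-c_T)/s\to x_i\in[-\infty,\infty],\qquad Z=\sum_i g(x_i)>0.$$
Then, under $\sigma_{T,c_T}$, we have $\limsup D_j(r^T)\le g(x_j)/Z$ whenever $g(x_j)<\infty$.

**LEMMA 4.** *Suppose a family has response $g$, and $x\in\mathbb R^n$ is such that $g(x_i)$ is proportional to $f_i^*$. Then there are levels $c_T$ for which all steady states of $\sigma_{T,c_T}$ satisfy*
$$\sqrt T\,\epsilon_T\to s\sum_i f_i^*(\max_j x_j-x_i).$$

*Proof.* The inverses $q_i^{-1}$ are continuous and decreasing near $\lambda$. By the intermediate value theorem, for large $T$ there is $c_T=\lambda+O(T^{-1/2})$ for which the numbers $\bar f_i^T=q_i^{-1}(c_T+sx_i/\sqrt T)$ sum to one. Clearly $\bar f^T\to f^*$.

Take steady states $f^T$, and a subsequence on which $f^T\to\hat f$ and $\sqrt T\,(q_i(f_i^T)-c_T)/s\to\hat x_i\in[-\infty,\infty]$ for all $i$. It suffices to prove $\hat x=x$. Put $Z=\sum_k g(\hat x_k)$ and $Z^*=\sum_k g(x_k)$.

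On a further subsequence, fixed arms $i,j$ satisfy $f_i^T\le\bar f_i^T$ and $f_j^T\ge\bar f_j^T$. Hence
$$\hat x_i\ge x_i,\quad \hat f_i\le f_i^*,\qquad \hat x_j\le x_j,\quad \hat f_j\ge f_j^*.$$
Arm $i$ shows that $Z>0$. Definition 1 for arm $j$ then shows that $Z<\infty$. Therefore $\hat f_k\le g(\hat x_k)/Z$ for all $k$, with equality because both sides sum to one. Now arm $i$ gives $Z\ge Z^*$, and arm $j$ gives $Z\le Z^*$.

If $\hat x_k>x_k$, it follows that $\hat f_k>f_k^*$. But a higher reward means a lower load, so $f_k^T<\bar f_k^T$ eventually, a contradiction. The case $\hat x_k<x_k$ is the same. □

Define the *score* of a collection of pulls as the number of wins minus $c$ times the number of pulls. The next two lemmas are proved in the appendix.

**LEMMA 5.** *The policy that pulls an arm of highest score, breaking ties uniformly, has response $g(x)=x+\sqrt{x^2+2}$.*

**LEMMA 6.** *Let $\rho_1,\dots,\rho_n\ge1$ occupy $\kappa$ of the intervals $[2^{l-1},2^l)$. There is a family of symmetric, order preserving policies with a response $g$, and there are numbers $z_i\ge0$, such that*
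$$g(-z_i)=g(0)/\rho_i,\qquad z_i\le C(1-1/\rho_i)\sqrt{\rho_i\log(4\kappa)}.$$
*Here $C$ is an absolute constant.*

*Proof of Theorem 3.* For (a), let $e^{2u}=f^*_{\max}/f^*_{\min}$. Set $x_i=\sqrt2\sinh u$ on the arms of larger load, and $x_i=-\sqrt2\sinh u$ on the others. The response of Lemma 5 takes the values $\sqrt2e^{\pm u}$ at these points, so Lemma 4 applies. The difference between the two values of $x_i$ is
$$\sqrt2\,(f^*_{\max}-f^*_{\min})/\sqrt{f^*_{\max}f^*_{\min}},$$
and the limit is therefore $\sqrt2\,s\Psi$.

For (b), apply Lemmas 6 and 4 with $\rho_i=f^*_{\max}/f_i^*$ and $x_i=-z_i$. Note that $\sum_i f_i^*(1-1/\rho_i)\sqrt{\rho_i}=\Psi$. □

## 7. Beyond the steady state

Fix $n$ and positive constants $a\le1/n$, $\ell\le1$ and $L$. Let $\mathcal G$ be the class of congestion games with $f^*_{\min}\ge a$ and
$$\ell(y-x)\le q_i(x)-q_i(y)\le L(y-x)\qquad(0\le x\le y\le1).$$
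In this section, constants depend only on $(n,a,\ell,L)$, and $T$ is sufficiently large.

**THEOREM 4.** *There is a history-dependent policy, determined by $(n,a,\ell,L,T)$, with the following property. In every game of $\mathcal G$, start the dynamics from a population of newcomers. In any $\lceil T\rceil$ consecutive steps after time $3T\log T$, all but $O(\log^2T)$ steps satisfy*
$$\|f_t-f^*\|_\infty=O(1/T).$$
*Consequently, the average of $\epsilon(f_t)$ over those $\lceil T\rceil$ steps is $O(\log^2T/T)$.*

An agent born after the transient thus has expected lifetime regret $O(\log^2T)$, even against the best arm at each step. Since $\mathcal G$ is closed under relabeling, Theorem 1 gives the following separation.

**COROLLARY 1.** *Suppose $\mathcal G$ contains a game with a nonuniform equilibrium. The least worst-case long-run average regret over $\mathcal G$ is $O(\log^2T/T)$. Every policy whose profile converges in all games of $\mathcal G$ has worst-case long-run average regret $\Omega(T^{-1/2})$.*

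### 7.1. The policy

The policy works in periods of length $P=\lfloor aT/100\rfloor$. Each period begins with a *search* of fixed length $M=O(\log^2T)$, specified in Sections 7.3 and 7.4. Put
$$\gamma=\frac{a\ell}{10n},\qquad N=\lceil6\gamma^{-2}\log T\rceil,\qquad H=\{M+2Nj^2+j:1\le j\le N\}.$$
For large $T$, $H\subset[M,P/2)$. The sum of the elements indexed by $i$ and $j$ determines $i+j$, by reduction modulo $2N$. It then determines $i^2+j^2$, and hence $\{i,j\}$. So $H$ shares at most one point with each of its nontrivial shifts modulo $P$.

**Listening.** At ages $0,\dots,P-1$ the agent pulls uniformly. Let $I_k$ indicate that she pulled arm 1 and won at age $k$. For each residue $\phi$ modulo $P$, she computes
$$X(\phi)=\sum_{d\in H}I_{(\phi+d)\bmod P}.$$
If some $X(\phi)$ is smaller than all the others by at least $\gamma N$, she adopts that $\phi$. Otherwise she adopts $\phi=0$.

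At age $k\ge P$ her clock reads $(k-\phi)\bmod P$. She keeps pulling uniformly until it first reads $0$, and is *active* from then on.

**Acting.** If her clock reads $d\in H$, an active agent pulls arm 1. We call this a *pulse*. At any other reading $d$ she has an *intended arm*, and does one of three things:

- With probability $(1-a)\beta^{-(P+d)}$, she pulls the intended arm.
- With probability $a/2$, she *probes*: she pulls a uniform arm and records the result.
- Otherwise she pulls a uniform arm and ignores the result.

These probabilities are valid because $\beta^{2P}\ge1-a/50$. The factor $\beta^{-(P+d)}$ offsets the deaths of active agents.

At reading $0$ she forgets everything except her clock, and draws a uniform *home arm*. The search updates her home arm. After the search, she intends her home arm for the rest of the period.

### 7.2. The clock

Call an agent *faulty* at time $t$ if her age is at least $P$ and her clock differs from $d=t\bmod P$. Let $\xi_t$ be the mass of faulty agents.

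Let $t\ge P$. A nonfaulty agent is active exactly when her age is at least $P+d$, and the agents of those ages have mass $\beta^{P+d}$. Because of the reset at reading $0$, the intended arms of all nonfaulty active agents have the same law $y_t$. Replacing the faulty agents by nonfaulty ones changes each load by at most $\xi_t$. Therefore
$$|f_t(i)-(1-a)y_t(i)-a/n|\le\xi_t\quad(d\notin H),\qquad f_t(1)\ge\beta^{2P}-\xi_t\quad(d\in H).\tag{2}$$

**LEMMA 7.** *For $t\ge P$, we have $\xi_t\le T^{-2}+(P/T)\beta^{t-P}$.*

*Proof.* We use induction on $t$. The claimed bound is at most $a/50$.

The mean field trajectory is deterministic, so a listener's indicators are independent. By Hoeffding's inequality, all her scores $X(\phi)$ differ from their means by less than $\gamma N/2$, except with probability at most $2Pe^{-\gamma^2N/2}\le T^{-2}$. Consider agents outside this exceptional event.

An agent born at time $0$ listens to a constant profile. Her scores have equal means, so she adopts $\phi=0$, which is correct.

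Agents born at times $1,\dots,P-1$ have total mass at most $(P/T)\beta^{t-P}$. We allow all of them to be faulty.

For an agent born later, with age at least $P$, the induction hypothesis covers her listening window. By (2), the load on arm 1 in that window is at least $1-a/25$ at pulses, and at most $1-a/2+a/50$ otherwise. Put $\mu=q_1(1-a/25)/n$. Then $\mathbb EI_k\le\mu$ at pulses, and $\mathbb EI_k\ge\mu+4\gamma$ otherwise.

The correct phase thus has mean score at most $N\mu$. Any other phase includes at most one pulse, so its mean score is at least $(N-1)(\mu+4\gamma)\ge N\mu+3\gamma N$. She adopts the correct phase. □

From now on, fix a period that starts at or after time $P+2T\log T$. Then $\xi_t\le2T^{-2}$ throughout it. All laws below refer to a nonfaulty active agent. Define
$$\tilde q_i(y)=q_i((1-a)y+a/n).$$
This is a congestion game with slope bounds $\ell/2$ and $L$. Its equilibrium $y^*$ satisfies $y^*_{\min}\ge a/2$.

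Let $Y_t(i)$ indicate that the agent probes arm $i$ at a non-pulse step $t$ and wins. These indicators are independent across steps. With $\omega=a/(2n)$, (2) gives
$$\mathbb EY_t(i)=\omega\,\tilde q_i(y_t(i))+O(T^{-2}).\tag{3}$$

### 7.3. Amplifying a gap

Let $\delta=a/n^2$ and $\mu_0=\omega\ell/16$. Fix an odd constant $K$ with $e^{-K\mu_0^2/2}\le\delta/2$.

A *vote* occupies $K$ pairs of steps. In each pair the agent subtracts a probe indicator of the second step from one of the first. She replaces each zero by a fair sign, and takes the majority of the $K$ signs.

If every difference has mean at least $\mu\ge0$, the result has mean at least
$$(1-\delta)\min\{1,\mu/\mu_0\}.\tag{4}$$
To see this, by monotonicity take all means equal to $\mu$. The mean of the majority vanishes at $0$, and is at least $1-\delta$ at $\mu_0$ by Hoeffding's inequality. It is increasing and concave on $[0,1]$, since its derivative is proportional to $(1-\mu^2)^{(K-1)/2}$.

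To *compare* arms $i<j$, the agent proceeds as follows.

1. Intending her home arm, she holds a vote on $Y_t(j)-Y_{t+1}(i)$. Call the result $b$.
2. She repeats the following $\lceil\log_2T\rceil$ times. She holds a vote on $Y_t(1)-Y_{t+1}(1)$. In each pair she intends arms $(2,1)$ if $b=+1$, and $(1,2)$ if $b=-1$. She then replaces $b$ by the result.

**LEMMA 8.** *Let the home arm have law $x$, and let $r=\tilde q(x)$. If $|r_j-r_i|\ge1/T$, the final $b$ equals the sign of $r_j-r_i$ with probability at least $1-\delta/2$.*

*Proof.* Suppose $r_j-r_i\ge1/T$; the other case is symmetric. By (3), the differences in the first vote have mean at least $\omega/(2T)$. By (4), its result has mean at least $1/T$.

Now suppose $b$ has mean $m\ge1/T$. In the next vote, arm 1 is intended with probability $(1-m)/2$ in the first step of a pair, and $(1+m)/2$ in the second. By (3), each difference has mean at least
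$$\omega\ell m/2-O(T^{-2})\ge\omega\ell m/4.$$
By (4), the new mean is at least $\min\{1-\delta,2m\}$. After $\lceil\log_2T\rceil$ repetitions it is at least $1-\delta$. □

### 7.4. The search

A *round* with step size $\eta$ compares all pairs of arms, which takes $O(\log T)$ steps. The agent then selects an arm $J$. She starts with $J=1$, and for $j=2,\dots,n$ replaces $J$ by $j$ if her comparison of the two favored $j$. Finally, with probability $\eta$, she makes $J$ her home arm.

*Proof of Theorem 4.* Let $x$ be the law of the home arm before a round, let $r=\tilde q(x)$, and let $w$ be the law of $J$. The law after the round is $x'=x+\eta(w-x)$.

By Lemma 8, all comparisons with gap at least $1/T$ are correct, except with probability at most $n^2\delta/4=a/4$. When they are correct, $r_J\ge\max_i r_i-n/T$. Lemma 1 for the game $\tilde q$ gives $\max_i r_i-\langle x,r\rangle\ge a\Gamma(r)/2$. Hence
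$$\langle w-x,r\rangle\ge a\Gamma(r)/4-n/T.$$

Consider the potential
$$V(x)=\sum_i\int_{y_i^*}^{x_i}(\lambda-\tilde q_i(z))\,dz,\qquad \tfrac\ell4\|x-y^*\|_2^2\le V(x)\le\tfrac L2\|x-y^*\|_2^2\le L.$$
By Lemma 1, $\Gamma(r)\ge(\ell/2)\|x-y^*\|_\infty$. Thus $a\Gamma(r)/4\ge c_1\sqrt{V(x)}$ for a constant $c_1>0$. The gradient of $V$ is $L$-Lipschitz, and $\|w-x\|_2^2\le2$. So for $\eta\ge1/T$, with $C_1=L+n$,
$$V(x')\le V(x)-c_1\eta\sqrt{V(x)}+C_1\eta^2.\tag{5}$$

Set $A=\max\{2C_1/c_1,\,c_1,\,\sqrt L\}$ and $\zeta=\sqrt{1-c_1/(2A)}$. The search consists of rounds with $\eta=1,\zeta,\zeta^2,\dots$, for as long as $\eta\ge1/T$. There are $O(\log T)$ rounds, so $M=O(\log^2T)$.

Initially $\sqrt V\le A$. Suppose $\sqrt V\le A\eta$ before a round. The right side of (5) is convex in $\sqrt V$, so it is largest at an endpoint of $[0,A\eta]$. Therefore
$$V(x')\le(A^2-c_1A+C_1)\eta^2\le(A\zeta\eta)^2.$$
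By induction, the search ends with $\sqrt V\le A/T$, and so $\|x-y^*\|_2=O(1/T)$.

By (2), $\|f_t-f^*\|_\infty=O(1/T)$ at every step of the period other than the $M$ search steps and the $N$ pulses. At these steps, every arm's mean reward is within $O(1/T)$ of $\lambda$. A window of $\lceil T\rceil$ steps after time $3T\log T$ meets $O(1)$ periods, all of which start after $P+2T\log T$. The theorem follows. □

## 8. Conclusion

In a steady state, the only signal that directs newcomers to the right arms is a gap in rewards, and the population pays for that gap at every step. A population that varies in time can concentrate the signal in a few steps and keep the rewards almost equal in between. For the games studied here, this reduces lifetime regret from order $\sqrt T$ to $O(\log^2T)$.

Several questions remain open. The policy of Theorem 4 is not a count policy, and we analyze it only in the mean field model. We do not know whether $\log^2T$ is optimal, or whether the factor $\sqrt{\log(4\kappa)}$ in Theorem 3(b) is necessary. Finally, our lower bounds rely on a positive mass of agents being indifferent at equilibrium. They do not cover the type distributions with densities used in the simulations of [11].

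## Appendix A: Proofs

Both proofs take place in the setting of Definition 1. If $x_i$ is finite, Donsker's theorem shows that the score of the first $\lfloor tT\rfloor$ pulls of arm $i$, divided by $s\sqrt T$, converges in law to $B_t+x_it$. Here $B$ is a standard Brownian motion. The rescaled passage times through the piecewise linear boundaries below converge as well, because the limit almost surely crosses such a boundary on first touching it. Infinite values of $x_i$ follow by monotone coupling with finite ones.

### A.1. Lemma 5

Draw an independent reward sequence for each arm, and fix $\delta>0$. For $k\ge1$, let $\tau_i(k)\le\infty$ be the first number of pulls at which the score of arm $i$ is below $-k\delta s\sqrt T$. Put $\tau_i(0)=0$ and $F_i(k)=\mathbb E\beta^{\tau_i(k)}$. The Laplace transform of a Brownian passage time gives
$$F_i(k)\to e^{-k\delta g(x_i)}\quad(k\ge1),\qquad g(x)=x+\sqrt{x^2+2}.$$

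Pull number $\tau_j(k)+1$ of arm $j$ can occur only after every other arm $i$ has been pulled at least $\tau_i(k)$ times. Indeed, for $k\ge1$, arm $j$ then has the highest score, and that score is below level $k$. Group the pulls of arm $j$ between consecutive values of $\tau_j$. By independence,
$$D_j\le\sum_{k\ge0}\big(F_j(k)-F_j(k+1)\big)\prod_{i\ne j}F_i(k).$$
The terms with $k\ge k_0$ sum to at most $\prod_iF_i(k_0)$, which tends to $e^{-k_0\delta Z}$. We may therefore take limits term by term:
$$\limsup D_j\le\frac{1-e^{-\delta g(x_j)}}{1-e^{-\delta Z}}.$$
Letting $\delta\to0$ gives $g(x_j)/Z$, including when $Z=\infty$. □

### A.2. Lemma 6

Let $\Lambda=\log(4\kappa)$. For each occupied interval $[2^{l-1},2^l)$, put $u_l=\sqrt{2^{l+2}\Lambda}$. Define
$$b(t)=\min\Big\{1+t,\ \min_l\big(\Lambda/u_l+u_lt/2\big)\Big\}.$$
The policy proceeds in runs. Each run picks a uniform arm and pulls it until the first $k\ge1$ at which the run's score is at most $-s\sqrt T\,b(k/T)$.

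*The response.* Let $\tau$ be the length of a run on an arm of mean $r$, and let $U(r)=\mathbb E[1-\beta^\tau]>0$. Conditioning on the first run gives
$$D_j=\frac{U(r_j)}n+\Big(1-\frac1n\sum_iU(r_i)\Big)D_j,$$
so $D_j=U(r_j)/\sum_iU(r_i)$. Since $U$ is nondecreasing, the policy is order preserving.

Let $\pi_t(w)$ be the probability that a Brownian bridge from $0$ to $w$ on $[0,t]$ stays above $-b$. This is nondecreasing in $w$, with limits $0$ and $1$. By Donsker's theorem, $U(r_i^T)\to g(x_i)$, where
$$g(x)=\int_0^\infty e^{-t}\,\mathbb E\,\pi_t(B_t+xt)\,dt.$$
The function $g$ is continuous and strictly increasing from $0$ to $1$. It is therefore a response of the family, and the equation $g(-z_i)=g(0)/\rho_i$ has a solution $z_i\ge0$.

*Large ratios.* Brownian motion ever hits the line $-A-A't$, for $A,A'>0$, with probability $e^{-2AA'}$. So it hits $-b$ with probability at most $e^{-2}+\kappa e^{-\Lambda}<1/2$. Hence $\mathbb E\pi_t(B_t)\ge1/2$ for all $t$, and $g(0)\ge1/2$.

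With drift $-u_l$, the expected time to hit the $l$th line is $2\Lambda/u_l^2=2^{-l-1}$. Thus $g(-u_l)\le2^{-l-1}\le2^{-l}g(0)$. For $\rho_i\in[2^{l-1},2^l)$ we conclude that
$$z_i\le u_l\le\sqrt{8\rho_i\Lambda}.\tag{6}$$

*Ratios near one.* For $t\in[1,2]$ we have $\pi_t(-3)=0$ and $\pi_t(2)\ge1/2-\mathbb P(B_t>2)\ge1/4$. Hence, for $z\ge0$,
$$\mathbb E\big[\pi_t(B_t)-\pi_t(B_t-zt)\big]\ge\int_{[-3,2]}\mathbb P(w<B_t<w+z)\,d\pi_t(w)\ge c'\min\{z,1\},$$
with $c'>0$ absolute. Integrating over $t\in[1,2]$ gives $g(0)-g(-z)\ge c_0\min\{z,1\}$, with $c_0>0$ absolute. Therefore
$$\min\{z_i,1\}\le(1-1/\rho_i)/c_0.\tag{7}$$
Since $z_i=\min\{z_i,1\}\max\{z_i,1\}$, the lemma follows from (6) and (7). □
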